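# After a Finite History, Circle Formation by Fictitious Play Is Undecidable in Large Bala-Goyal Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huttegger and Skyrms proposed fictitious play as a learning rule that suffices for efficient information transfer in the Bala-Goyal game. We establish a limit to any general theory of this kind. Fix any cost $0<c<1$ and any number of players above an absolute constant. The players give weight 1 to every strategy and observe a finite history, which need not consist of best responses. Thereafter they choose exact best responses to independent beliefs. It is undecidable whether they will ever form the efficient circle, however ties are broken. Among histories of length at most $T$ after which the circle must form, the longest wait outgrows every computable function of $T$. For rational $c$ it is the busy beaver function at an argument of order $\log T$.

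*Keywords*: Information transfer, fictitious play, inductive logic, undecidability, lower bounds.

## 1. Introduction and background

A Carnapian learner who watches a stationary source can afford some misleading evidence at the outset, since finitely many observations are eventually swamped by the rest. In a community of such learners, each member's evidence consists of the choices of the others. Early evidence can then decide where the community ends up. One might still hope to tell from that evidence where it will end up, and how long this will take.

We examine this hope in the information transfer game of Bala and Goyal [4], whose efficient networks are the circles. Bala and Goyal showed that best response with inertia leads to a circle almost surely from every starting point. Huttegger and Skyrms [8, Theorem 5.7] proved almost sure convergence for fictitious play with three players, initial weights of 1, random tie-breaking and costs $1/2<c<1$. They reported rapid convergence in simulations and conjectured that convergence extends to any number of players. They also noticed that other initial weights can sustain a star forever. Later work on the game has studied rules with lower cognitive demands [5, 9].

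These findings invite two improvements. One is a criterion that says from which states fictitious play reaches the circle. The other is a bound on the time it takes when it does. We show that for each $0<c<1$ and each sufficiently large fixed number of players, neither can be computable. This is so even if all players begin with weights of 1 and have seen the same finite history.

The closest results concern games built for the purpose. Fictitious play can be exponentially slow in suitably chosen games [6], including games of identical interest [12], and its polynomial rate in zero-sum games can be arbitrarily poor [1]. Andrade, Frongillo and Piliouras [2] construct a matrix game whose continuous-time replicator dynamics is Turing complete. Grim [7] obtains undecidability for imitation in the prisoner's dilemma, using an infinite array of players. Here the population is finite, and the payoffs and the learning rule are both given. Only the record of past play is at our disposal.

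The proof exploits the continua of equilibria emphasized in [8]. On such a continuum a player is indifferent among several visits. Her choice is then settled by the small probability that someone will repeat an old error, and the damage done by that error depends on what third parties are doing now. Old errors thus define a second game, played inside the first. Our main step is to show that this second game can be programmed.

Section 2 fixes the model. Section 3 puts computation into a suitable form, and Section 4 shows how errors can express it. Section 5 proves that the players carry out the computation and form a circle exactly if it halts. Section 6 discusses the scope of the result.

## 2. Learning in a model of information transfer

### Preliminaries

There are $n$ players. A strategy is a set $S$ of other players to visit, so a strategy profile is a directed graph. A player's payoff is the number of other players she reaches along directed paths, minus $c|S|$. Throughout, $0<c<1$. A *circle* is a profile whose graph is a single directed cycle through all players.

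We write $\|\cdot\|$ for the maximum norm of a vector and for the maximum absolute row sum of a matrix. Signs and inequalities are applied to vectors coordinatewise.

### Fictitious play

Each of a player's $2^{n-1}$ strategies starts with weight 1 and gains 1 whenever she uses it. The others' belief about her is proportional to these weights. As in [8, Section 2], beliefs about different players are combined independently.

A *history* is any finite sequence of profiles. A *continuation* of it is an infinite sequence of further rounds in each of which every player chooses a best response to her current beliefs. Our results concern all continuations, so they cover every tie-breaking rule.

Suppose that all strategies are assigned positive integer weights, with the same total $T$ for each player. These weights arise from a history of $T-2^{n-1}$ rounds, in which each strategy is used one time fewer than its weight. It therefore suffices to construct such weights.

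### Counter machines

A counter machine has a finite program and finitely many counters holding nonnegative integers. An instruction increments a counter, or tests it for zero and decrements it if it is positive. Counter machines compute all partial recursive functions [11].

Fix an optimal description machine for Kolmogorov complexity [10]. Let $U$ be a counter machine that, on input $x\ge0$, runs this machine on the $x$th binary string, stores the output in a counter, empties all counters and halts. It is undecidable whether $U$ halts on $x$. If it halts, its number of steps is at least the stored output.

## 3. Computing with running totals

Fictitious players act on running totals. We need totals that compute, grow slowly, and are small when the computation halts. Simulating machines by piecewise constant dynamics is a familiar idea [3], as is building automata from threshold units [11]. The additional requirements are met below by storing each counter as the amplitude of an oscillation.

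**Lemma 3.1.** *There are a dimension $\nu$, a matrix $W\in\mathbb Z^{\nu\times\nu}$ and a vector $v\in\mathbb Z^\nu$ with the following property. From $x$ one can compute $\theta\in\mathbb Z^\nu$ and integers $\eta$ and $C$, all of size $O(x+1)$, such that the sequence*
$$X_0=0,\qquad X_{t+1}=X_t+\operatorname{sgn}(WX_t+\theta)$$
*satisfies:*

*(a) No coordinate of $WX_t+\theta$ is ever zero, and $\|X_t\|\le C(1+\sqrt t)$.*

*(b) If $U$ does not halt on $x$, then $v\cdot X_t+\eta=0$ for all $t$.*

*(c) If $U$ halts on $x$ after $N$ steps, then $v\cdot X_t+\eta$ is first nonzero at some time $t^*\ge N$. At that time it is at least 1, and $\|X_{t^*}\|\le C$.*

*Proof.* We let each coordinate move by the sign of a rational affine form independent of $x$, starting from an integer vector of size $O(x+1)$. Moving the origin to that vector and clearing denominators gives the stated form.

*Remembering a move.* Give a coordinate $A$ a companion $A'$ that moves by $\operatorname{sgn}(A-A')$, with $|A-A'|=1$ initially. After each step, the linear form $D_A=A-A'$ equals the last move of $A$.

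*Counters.* Each counter consists of two coordinates $A,B$ and their companions. Given a command $\xi\in\{-1,0,1\}$, let
$$A\text{ move by }-\operatorname{sgn}(2B+D_B-2\xi),\qquad B\text{ move by }\operatorname{sgn}(2A+D_A).$$
Both forms take odd values, and the command matters only when $|B|\le1$.

Start at $(A,B)=(0,-2r)$ with $(D_A,D_B)=(1,-1)$. Suppose that the command is $\xi$ while $B$ rises through $[-1,1]$, and 0 while it falls through that interval. Put $r'=r+\xi$ and assume $r,r'\ge2$. The pair then moves diagonally through the corners
$$(0,-2r),\quad(2r+\xi,\xi),\quad(0,2r'),\quad(-2r',0),\quad(0,-2r'),$$
and ends with $(D_A,D_B)=(1,-1)$. The descent of $B$ lasts $4r'$ steps. We let radius $r$ represent the counter value $r-2$.

*Control.* A finite automaton reads the vector $D_t$ of all the last moves $D_A,D_B$. Its state $q_{t+1}$ is a function of $(q_t,D_t)$, and the commands at time $t$ are functions of $q_t$. Commands are 0 by default.

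To test a counter for zero, the automaton checks whether a complete descent lasts 8 steps. To change a counter, it issues the command when it sees $B$ turn upward, and withdraws it when it sees $B$ turn downward. A turn at time $t$ affects the command from time $t+2$. This delay is harmless because $|B|\ge3$ at times $t$ and $t+1$. The automaton can thus execute $U$, spending at least one step on each instruction.

*Implementing the control.* For each parity $\pi$, introduce a coordinate $Y_\pi$, and a coordinate $Y_{j,\pi}$ for each possible pair $j=(q,D)$. We maintain the following invariant. At times not of parity $\pi$ these coordinates are all zero. At a time $t$ of parity $\pi$ they all equal $-1$, except that $Y_{j,\pi}=1$ for $j=(q_{t-1},D_{t-1})$. A dummy state preceding the initial state provides the values at time 0.

Under the invariant, $\frac12\sum_\pi(Y_{j,\pi}-Y_\pi)$ is the indicator that $j=(q_{t-1},D_{t-1})$. Every function of $q_t$ is therefore a linear form. This includes the commands and the indicator of halting. For $j=(q,D)$, the affine form
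$$\Gamma_j=2\cdot 1[q_t=q]-1-\sum_l(1-D^lD_t^l)$$
equals 1 if $(q_t,D_t)=j$ and is at most $-1$ otherwise. Let $\Gamma$ be a constant exceeding all values of $|\Gamma_j|$. Moving $Y_{j,\pi}$ by $\operatorname{sgn}(\Gamma_j-\Gamma Y_{j,\pi})$ and $Y_\pi$ by $\operatorname{sgn}(-1-2Y_\pi)$ preserves the invariant. None of these forms vanishes.

Take $v\cdot X+\eta$ to be a positive integer multiple of the halting indicator. A revolution starting at radius $r$ takes at least $r$ steps and raises the radius by at most 1. Hence all radii are $O(x+1+\sqrt t)$. At halting they all equal 2. This gives both bounds on $X$. ∎

We put $t^*=\infty$ when $U$ does not halt.

## 4. A network that remembers errors

### Regular play

Let $m=5\nu$ and $n_0=7m$, and suppose $n\ge n_0$. Arrange the players in $m$ cyclically ordered *blocks*. Block $k$ contains a *sponsor* $s_k$, a *worker* $w_k$ and five *relays* $a_k,b_k,d_k,e_k,f_k$. The following strategies are called *regular*.

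- A relay visits her successor on the path $a_k\to b_k\to d_k\to e_k\to f_k\to s_{k+1}$. The remaining $n-7m$ players are further relays of block $m$, inserted between $f_m$ and $s_1$.
- The sponsor is either *open*, visiting $\{w_k,a_k\}$, or *closed*, visiting $\{w_k\}$.
- The worker visits exactly one of $d_k,b_k,a_k$. We call these choices *levels* $\ell_k=0,1,2$, respectively.

If all sponsors are closed and all workers are at level 2, the network is a circle.

Let $z$ be a mixed profile of regular strategies. Write $z_k=(z_k^0,z_k^1,z_k^2)$ for the distribution of $\ell_k$, and $y_k$ for the probability that $s_k$ is closed. Put $\bar y=\max_k y_k$ and $\delta_k=2z_k^0+z_k^1$. A worker's two *increments* are her gain from level 1 over level 0 and her gain from level 2 over level 1.

**Lemma 4.1.** *Against such a profile $z$ the following hold.*

*(a) The gain to $s_k$ from being open rather than closed is $\delta_k-c$.*

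*(b) Both increments of $w_k$ equal $y_k$. Level 2 pays her at least $3y_k-2\bar y$ more than any irregular single visit. If $\bar y=0$, all single visits pay her the same.*

*(c) Suppose that $z_k^0,z_k^1\le3/5$ and $y_k\delta_k\le c/3$ for all $k$. Let $\gamma=\min\{c/3,1-c,1/15\}$. Then every irregular strategy, other than a single visit by a worker, pays at least $\gamma$ less than some regular strategy.*

*Proof.* In a pure regular profile, call $a_k$ *exposed* if $s_k$ is closed and $\ell_k\le1$. Call $b_k$ exposed if $s_k$ is closed and $\ell_k=0$. Everyone reaches all unexposed players, and no unexposed player visits an exposed one. Block $k$ has $y_k\delta_k$ exposed players in expectation. An additional visit into that block gains at most this many players in expectation.

Part (a) and the formula for the increments follow. If $s_k$ is closed, an irregular single visit by $w_k$ misses $a_k,b_k,d_k$. Its expected gain elsewhere is at most $2\bar y$. If all sponsors are open, any single visit leads to $s_k$ and from there to everyone. This proves (b).

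For (c), consider first a relay with successor $p$ who plays an irregular $S$. Each visit other than the one to $p$ gains at most $c/3$. If $p\in S$, she therefore loses at least $2c/3$. If $p\notin S$, she misses $p$ whenever nobody else visits $p$, which has probability at least $2/5$. For nonempty $S$ her loss is then at least
$$2/5+c(|S|-1)-c|S|/3\ge1/15.$$
For any player, the empty set loses at least 1.

For $s_k$, compare $S$ with $S'=\{w_k\}\cup(S\cap\{a_k,b_k\})$. Each visit in $S\setminus S'$ gains at most $c/3$, and nobody else visits $w_k$. So if $S\ne S'$, then $S$ pays at least $\min\{2c/3,1-c\}$ less than $S'$. The set $\{w_k,a_k,b_k\}$ pays $c$ less than being open. The set $\{w_k,b_k\}$ gains $z_k^0-c\le\delta_k/2-c$ over being closed. It thus pays at least $c/2$ less than the average of open and closed.

Finally, a worker with $|S|\ge2$ loses at least $c(|S|-1)-c|S|/3\ge c/3$ relative to level 2. ∎

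### The effect of an error

An *error* is a pair $(p,S)$ consisting of a player and one of her strategies. For convenience we allow $S$ to be regular. Take a regular profile with all sponsors open and levels $\ell$, and replace the strategy of $p$ by $S$. The *effect* $G^{p,S}(\ell)\in\mathbb Z^{2m}$ lists the resulting increments of all workers. If $p$ is a worker, her own two entries are set to zero.

For a nonnegative weight vector $\lambda$ on errors, put
$$G^\lambda=\sum_{p,S}\lambda(p,S)G^{p,S}.$$
We write $\lambda_p$ for the part of $\lambda$ that belongs to $p$, and $|\lambda|$ for the total weight. Effects extend to independently mixed levels by taking expectations.

**Lemma 4.2.** *Each coordinate of $G^\lambda(\ell)$ is a sum of functions of one level each. Hence $G^\lambda(z)$ is an affine function of $(z_1,\dots,z_m)$.*

*Proof.* Consider $w_k$ and an error in block $i$. For $j\notin\{i,k\}$, every player in block $j$ leads to $s_{j+1}$, and the block has no other exit. So $\ell_j$ has no bearing on whom $w_k$ reaches outside block $j$. The number she reaches in any block $j$ therefore depends only on $\ell_j,\ell_i,\ell_k$. If $i=k$, this proves the claim.

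If $i\ne k$, all three levels lead $w_k$ to $d_k$. Her level then affects only whether she reaches $a_k$ and $b_k$, so her increments depend on $\ell_i$ alone. ∎

When $a_k$ and $b_k$ play regularly, the increments of $w_k$ are easy to read off. They are
$$(0,0),\qquad(0,1)\qquad\text{or}\qquad(1,1),\tag{1}$$
according as the paths from $d_k$ that avoid $w_k$ reach both of $a_k,b_k$, only $b_k$, or neither.

The table lists the errors we need, each of which is a single visit. We use $\chi_i=1[\ell_i\ge1]$ and $\psi_i=1[\ell_i=2]$. An asterisk stands for an integer independent of the levels. In rows 4–6, $j\ne i$ and ranges are cyclic. Unlisted workers have increments $(0,0)$.

| Row | Error | Increments of $w_i$ | Increments of other workers |
|---|---|---|---|
| 1 | $s_i\to w_i$ | $(1,1)$ | |
| 2 | $a_i\to d_i$ | $(1,-1)$ | |
| 3 | $b_i\to e_i$ | $(-1,0)$ | |
| 4 | $b_i\to s_{j+1}$ | $(*,0)$ | $(\chi_i,\chi_i)$ for $w_{i+1},\dots,w_j$ |
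| 5 | $b_i\to w_j$ | $(\ell_j+*,0)$ | $(\chi_i,\chi_i)$ for $w_{i+1},\dots,w_j$ |
| 6 | $a_i\to w_j$ | $(1,\ell_j+*)$ | $(\psi_i,\psi_i)$ for $w_{i+1},\dots,w_j$ |
| 7 | $a_i\to s_{i+2}$ | $(1,*)$ | $(\psi_i,\psi_i)$ for $w_{i+1}$ |
| 8 | $a_i\to b_{i+1}$ | $(1,*)$ | $(0,\psi_i)$ for $w_{i+1}$ |
| 9 | $f_i\to w_{i+1}$ | $(0,0)$ | $(1,1)$ for $w_{i+1}$ |
| 10 | $e_i\to b_{i+1}$ | $(0,0)$ | $(0,1)$ for $w_{i+1}$ |

In rows 1–3 only players among $a_i,b_i,d_i$ can be missed. In rows 4 and 5 the route from $s_i$ to $d_i$ is cut exactly when $\chi_i=1$, and in rows 6–8 exactly when $\psi_i=1$. The last column then follows from (1), as do rows 9 and 10. When $w_i$ is diverted to $w_j$ in rows 5 and 6, she bypasses $s_j$ and reaches exactly $\ell_j$ of the players $a_j,b_j$. In rows 6–8 she misses only $b_i$ at level 0, and nobody at level 1.

### Programming the workers

Every interaction in the table is positive. To obtain negative ones, we represent each signal together with its negation, as in von Neumann's double line trick [13]. The remaining difficulty is that an error affects a whole stretch of workers. Five copies of each signal suffice to cancel these side effects.

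Assign five consecutive blocks to each $u\in\{1,\dots,\nu\}$, with signs $+,-,+,-,+$. Let $u(k)$ and $\varepsilon_k$ be the index and sign of block $k$. For $\sigma\in\{-1,1\}^\nu$, the *mirror profile* $\ell(\sigma)$ has levels
$$\ell_k(\sigma)=\tfrac12(1+\varepsilon_k\sigma_{u(k)}).$$

**Proposition 4.3.** *Let $F:\mathbb Q^\nu\to\mathbb Q^{2m}$ be affine. There are nonnegative rational weights $\lambda$, on errors of the players $s_k,a_k,b_k$ only, such that $G^\lambda(\ell(\sigma))=F(\sigma)$ for every $\sigma\in\{-1,1\}^\nu$.*

*Proof.* The attainable maps form a convex cone. Call a map *free* if it and its negative are both attainable. The free maps form a vector space, and we show that it contains every affine map.

The vectors in rows 1–3 positively span the plane, so constant maps are free.

On mirror profiles $\psi_i=0$. Up to constants, row 6 therefore contributes $\varepsilon_j\sigma_{u(j)}/2$ to the second increment of $w_i$, and nothing else. We can choose $j\ne i$ with any index and either sign. So all affine maps supported on second increments are free.

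We may now disregard constants and second increments. Fix $u$, and rotate the numbering so that its blocks are $1,\dots,5$. Let $E_k$ be the map that contributes $\sigma_u/2$ to the first increment of $w_k$. For $i\le5$, rows 4 and 5 give
$$\beta_{ij}=\varepsilon_i(E_{i+1}+\dots+E_j)\quad(i<j\le m),\qquad
\alpha_{ij}=\beta_{ij}+\varepsilon_jE_i\quad(i<j\le5).$$
We have $\beta_{12}=E_2$ and
$$\alpha_{24}+\alpha_{35}+\beta_{45}=-(E_2+E_3+E_4)+(E_3+E_4+E_5)-E_5=-E_2.$$
Thus $E_2$ is free. Next, $\beta_{1j}$ and $\beta_{2j}$ show that $E_3+\dots+E_j$ is free for every $j\ge3$. Taking differences, so is $E_j$. Finally, $\alpha_{12}=E_2-E_1$ and $\alpha_{13}=E_1+E_2+E_3$ show that $E_1$ is free. ∎

Every strategy must receive positive weight, including those for which we have no use. The next lemma provides for this. Let $z^*$ be the regular mixed profile with all sponsors open and $z_k^*=(\frac12,\frac12,0)$. Write $\mathbf 2$ for the profile of levels $(2,\dots,2)$, and $\mathbf 1$ for the all-ones vector.

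**Lemma 4.4.** *There are nonnegative integer weight vectors $\lambda^0,\lambda^1$, both with zero effect on mirror profiles, such that:*

*(a) $\lambda^0$ is positive and even on every error.*

*(b) The $2m\times2m$ matrix $J$ with columns $G^{\lambda_p^0}(z^*)$, for $p\in\{e_1,f_1,\dots,e_m,f_m\}$, is nonnegative and invertible, and $J\mathbf 1\ge\mathbf 1$.*

*(c) $\lambda^1$ involves only the players $s_k,a_k,b_k$, and $G^{\lambda^1}(\mathbf 2)=J\mathbf 1$.*

*Proof.* Give every error weight 1, and add a large common weight to the errors in rows 9 and 10. These $2m$ errors have linearly independent effects, so $J$ is invertible once the added weight is large enough. The two inequalities follow from (1) and row 9.

By Lemma 4.2, the total effect on mirror profiles is affine in $\sigma$. Cancel it by Proposition 4.3, which leaves $J$ unchanged. Then multiply by a positive integer so that all weights are even integers and $J$ is integral. This gives $\lambda^0$.

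By (1), each worker's pair of entries in $J\mathbf 1$ is a nonnegative integer combination of $(1,1)$ and $(0,1)$. Use its coefficients as weights for rows 7 and 8 in the preceding block. Cancel the constant effects with rows 1–3, whose nonnegative integer combinations give all of $\mathbb Z^2$. This gives $\lambda^1$, since $\psi_i$ is 0 on mirror profiles and 1 at $\mathbf 2$. ∎

We must also keep workers from making irregular single visits. Let $Z$ put weights $1,1,2$ on rows 1, 2 and 3 in every block. The table shows that $G^Z=0$.

**Lemma 4.5.** *Let all sponsors be open, and fix the levels of the workers other than $w_k$. Sum the payoffs of $w_k$ over the single errors in $Z$, with their weights. The sum for any level exceeds the sum for any irregular single visit by at least 1.*

*Proof.* Suppose that $w_k$ plays a level. Under the errors of block $i$, the weighted number of players she misses is $2+1+0$, $1+0+2$ or $0+1+2$, for $\ell_i=0,1,2$ respectively. It is always 3.

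Suppose instead that she visits $p\notin\{a_k,b_k,d_k\}$. Under the errors of her own block, the weighted number missed is at least $3+1+2=6$. If $p$ is outside block $k$ it is at least 8, since in row 1 she also misses $e_k$ and $f_k$. Under the errors of another block $i$, she recovers nobody unless $p\in\{a_i,b_i,d_i\}$, and then she recovers weight at most 3. Her net loss is at least $6-3$ if $p$ is in block $k$, and at least $8-3-3$ otherwise. ∎

## 5. Information transfer after a finite history

### Beliefs

Fix $n\ge n_0$ and $c$. We will choose integer error weights $\lambda$ and integers $R,T$ with $T-R$ even. Put
$$\tilde\lambda_p=\lambda_p-|\lambda_p|z_p^*,$$
a signed vector with total zero. Let $z(0)$ be the regular mixed profile with all sponsors open and
$$Tz_k(0)=\left(\tfrac{T-R}2,\ \tfrac{T-R}2,\ R\right).$$
We give player $p$ the weights $Tz_p(0)+\tilde\lambda_p$.

Time $t$ is the moment after $t$ rounds of the continuation, and we write $\tau=T+t$. As long as play is regular, the beliefs at time $t$ are $z+\tilde\lambda/\tau$. Here $z=z(t)$ is the regular mixed profile for which $\tau z(t)-Tz(0)$ counts the choices in those $t$ rounds.

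Let $\Delta$ be the payoff difference between two strategies of one player, viewed as a multilinear function of the others' strategies. Then
$$\Delta(z+\tilde\lambda/\tau)=\Delta(z)+\frac{\Delta_1(z)}{\tau}+\frac{\Delta_2(z)}{\tau^2}+O(\tau^{-3}),\tag{2}$$
where the following sums run over the other players:
$$\Delta_1(z)=\sum_p\Delta(z_{-p},\tilde\lambda_p),\qquad
\Delta_2(z)=\sum_{p<p'}\Delta(z_{-p,p'},\tilde\lambda_p,\tilde\lambda_{p'}).$$
If $\bar y=0$, the workers' increments have leading term zero, and their terms $\Delta_1$ form the vector $G^\lambda(z)$. Let $Q^\lambda(z)$ be the vector of their terms $\Delta_2$.

One round changes $G^\lambda(z)/\tau$ only by order $\tau^{-2}$, so $Q^\lambda$ cannot be neglected. We adjust it as follows. For $p\in\{e_k,f_k\}$, the *shortcut past $p$* is the error in which the predecessor of $p$ visits both $p$ and the successor of $p$.

**Lemma 5.1.** *Suppose that $\lambda$ agrees with $\lambda^0$ on the players $e_k,f_k$. Add weight $\kappa_p$ to the shortcut past each such $p$. For workers and sponsors this leaves every term $\Delta_1(z)$ unchanged. It changes $Q^\lambda(z^*)$ by $-J\kappa$.*

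*Proof.* The signed vector of the predecessor of $p$ changes by $\kappa_p$ times the difference between the shortcut and her regular strategy. If $p$ visits her successor, these two strategies give the same reachability relation. Hence $\Delta_1$ is unchanged, and the only new terms in $\Delta_2$ pair the predecessor with $p$.

Evaluate such a term at $z^*$. With the shortcut, each worker reaches everyone at every level, whatever $p$ does. This part of the term is zero. The part with the regular strategy is $-\kappa_p$ times the effect of $p$'s errors. That effect is the column of $J$ belonging to $p$, because a shortcut played by $p$ has zero effect. ∎

### The choice of history

Take an input $x$ and the data of Lemma 3.1. Put $L=\|W\|C+\|\theta\|+3$. We want the increments of $w_k$ to be nearly proportional to
$$g_k(X)=\big(\varepsilon_k(WX+\theta)_{u(k)},\ \ L(v\cdot X+\eta)-1\big).$$
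Write $g=(g_1,\dots,g_m)$. The parameters are chosen in the following order.

1. By Proposition 4.3, there are an integer $M\ge4\|J\|$ and nonnegative integer weights $\lambda^2,\lambda^3$, involving only the players $s_k,a_k,b_k$, whose effects on $w_k$ at $\ell(\sigma)$ are $(M\varepsilon_k(W\sigma)_{u(k)},0)$ and $(0,Mv\cdot\sigma)$. They do not depend on $x$.

2. Put $\lambda'=\lambda^0+\mu\lambda^1+\lambda^2+L\lambda^3$, where $\mu\ge0$ is the least integer for which $J^{-1}G^{\lambda'}(\mathbf 2)\ge\mathbf 1$. By Lemma 4.4 it exists, and
$$G^{\lambda'}(\ell(\sigma))=M\big(g(\sigma)-g(0)\big),\qquad G^{\lambda'}(\mathbf 2)\ge\mathbf 1.\tag{3}$$

3. With a fixed integer $\bar c\ge1/c$, put
$$K_0=C+2n|\lambda'|+1,\qquad K=4\bar cK_0+1,\qquad H=n|\lambda'|+3K+1.$$

4. Let $R\ge0$ be the least integer for which
$$J^{-1}\big(Q^{\lambda'+HZ}(z^*)+RG^{\lambda'}(\mathbf 2)-Mg(0)\big)$$
is nonnegative. It exists by step 2. Round this vector down to obtain $\kappa$. Let $\lambda$ be $\lambda'+HZ$ together with the shortcuts weighted by $\kappa$.

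Then $G^\lambda=G^{\lambda'}$, and Lemma 5.1 gives
$$\|Q^\lambda(z^*)+RG^\lambda(\mathbf 2)-Mg(0)\|\le\|J\|\le M/4.\tag{4}$$
If $\Delta$ is a worker's gain from a level over an irregular single visit, Lemmas 4.1(b), 4.5 and 5.1 give
$$\Delta_1(z)\ge H-n|\lambda'|=3K+1\qquad\text{whenever }\bar y=0.\tag{5}$$

All these parameters are computable from $x$ and bounded by polynomials in $x$. From here on, the constants in $O(\cdot)$ are also bounded by polynomials in $x$, for fixed $n$ and $c$. They do not depend on $T$, $t$, $t^*$ or the continuation. This holds in particular for the remainder in (2), and for bounds and Lipschitz constants of $\Delta_1$ and $\Delta_2$, since these are polynomial in $|\lambda|$.

We choose $T$ last. Each of the finitely many requirements below that $T$ be large is met once $T$ exceeds a polynomial in $x$. For large $T$ the weights $Tz_p(0)+\tilde\lambda_p$ are positive. They are integers because $T-R$ is even and each worker's $|\lambda_p|=|\lambda_p^0|$ is even. They have total $T$, so they define a history $h_x$.

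### The computation

**Lemma 5.2.** *For large $T$, every continuation of $h_x$ has the following form at all times $t<t^*$. The relays play regularly, the sponsors are open, and the workers choose the mirror profile $\ell(X_{t+1}-X_t)$.*

*Proof.* Let $t\le t^*$ and assume the claim at all earlier times. Then $\bar y=0$ and
$$\tau z_k=\left(\frac{\tau-R-\varepsilon_k(X_t)_{u(k)}}2,\ \frac{\tau-R+\varepsilon_k(X_t)_{u(k)}}2,\ R\right).\tag{6}$$
By Lemma 3.1(a),
$$\|z-z^*\|=O\!\left(\frac{1+\sqrt t}{T+t}\right)=O(T^{-1/2}).$$
For large $T$ the hypotheses of Lemma 4.1(c) hold, and $\delta_k\ge5/4$. The corrections in (2) are $O(1/T)$. So relays play regularly, sponsors are open, and workers make single visits. By (2) and (5), workers choose levels.

By (6), the workers' marginals are a mixture of $\mathbf 2$, with weight $R/\tau$, and of mirror profiles in which $\sigma$ has mean $X_t/(\tau-R)$. Lemma 4.2 and (3) yield
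$$\tau G^\lambda(z)=RG^\lambda(\mathbf 2)+M\big(g(X_t)-g(0)\big).$$
Together with (4), this gives
$$\|\tau G^\lambda(z)+Q^\lambda(z)-Mg(X_t)\|\le M/4+O(T^{-1/2}).\tag{7}$$
For large $T$, the actual increments multiplied by $\tau^2/M$ therefore differ from $g(X_t)$ by less than $1/2$.

If $t<t^*$, the second entry of $g_k(X_t)$ is $-1$, so level 2 is worse than level 1. The first entry is a nonzero integer with sign $\varepsilon_k(X_{t+1}-X_t)_{u(k)}$. This sign decides between levels 1 and 0 as claimed. ∎

### The formation of the circle

When the machine halts, the workers move to level 2 and the sponsors' second visits gradually lose their value. A sponsor who closed much earlier than the others would expose players who attract the workers of other blocks. The bound on $X_{t^*}$ prevents this.

**Lemma 5.3.** *Suppose that $t^*<\infty$, and put $\tau_0=T+t^*$. For large $T$, in every continuation of $h_x$, all workers choose level 2 and all other players play regularly from time $t^*$ on. All sponsors are closed whenever $\tau\ge3\tau_0/(2c)+O(1)$.*

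*Proof.* We first describe the sponsors' incentives, assuming that since time $t^*$ the workers have chosen level 2 and everyone else has played regularly. Put
$$\bar z(\tau)=\left(\frac{\tau_0-R}{2\tau},\ \frac{\tau_0-R}{2\tau},\ 1-\frac{\tau_0-R}{\tau}\right).$$
By (6) at $t^*$ and Lemma 3.1(c),
$$z_k=\bar z(\tau)+O(1/\tau),\qquad\left|\tau\delta_k-\tfrac32(\tau_0-R)\right|\le C/2.$$

Let $\Delta$ be the gain to $s_k$ from being open. The contribution of $\lambda'$ to $\Delta_1$ is at most $2n|\lambda'|$ in absolute value, and shortcuts contribute nothing. Under regular play, and under any error in $Z$ by another player, $s_k$ reaches $e_k$ whether she is open or closed. Moreover, no visit from outside her block enters it except at $s_k$. Her gain thus depends only on the visits among the first five players of her block, and these are arranged in the same way in all blocks. Hence $HZ$ contributes $H\zeta(z_k)$ to $\Delta_1$, for one affine function $\zeta$ common to all $k$.

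Define
$$\varphi(\tau)=\tfrac32(\tau_0-R)-c\tau+H\zeta(\bar z(\tau)).$$
By (2) and Lemma 4.1(a), for large $T$ each sponsor's actual gain, multiplied by $\tau$, is within $K_0$ of $\varphi(\tau)$. A sponsor who best responds with a regular strategy must therefore be
$$\text{open if }\varphi(\tau)>K_0,\qquad\text{closed if }\varphi(\tau)<-K_0.\tag{8}$$

For $\tau\ge\tau_0$ and large $T$, we have $\varphi(\tau+1)-\varphi(\tau)=-c+O(1/\tau)\le-c/2$. So (8) leaves at most $K$ rounds undecided. Also $\varphi(\tau)=c(\tau_1-\tau)+O(1)$, where $\tau_1=3\tau_0/(2c)$. Under (8), no sponsor closes before $\tau_1-O(1)$, and all are closed after $\tau_1+O(1)$.

We now use induction on $\tau\ge\tau_0$. Assume that in all earlier rounds since $t^*$, play was regular and the workers chose level 2. Then (8) held in those rounds, so
$$y_k\ge\bar y-K/\tau,\qquad\text{and}\qquad\bar y>0\ \text{ implies }\ \tau-\tau_0\ge T/4.\tag{9}$$
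Furthermore,
$$y_k\delta_k\le\max\{0,1-\tau_1/\tau\}\cdot c\tau_1/\tau+O(1/\tau)\le c/4+O(1/\tau)\le c/3.$$
The probabilities $z_k^0,z_k^1$ have not increased since $t^*$, so Lemma 4.1(c) applies. Relays and sponsors again play regularly, and workers make single visits. It remains to show that level 2 is the unique best single visit. Let $z^\circ$ be $z$ with all sponsors made open.

*Irregular visits.* Let $\Delta$ be the gain to $w_k$ from level 2 over such a visit. Lemma 4.1(b) and (9) give $\Delta(z)\ge\bar y-3K/\tau$. By (5),
$$\Delta_1(z)=\Delta_1(z^\circ)+O(\bar y)\ge3K+1-O(\bar y).$$
The actual gain is therefore at least
$$\bar y\,(1-O(1/\tau))+1/\tau-O(\tau^{-2}),$$
which is positive for large $T$.

*Lower levels.* Let $\Delta$ be the gain to $w_k$ from level 2 over level 0 or level 1. Put
$$\Psi(\tau)=\tau\Delta_1(z^\circ)+\Delta_2(z^\circ).$$
By the choice of $L$, the second entry of $g_k(X_{t^*})$ is at least 2, and so is the sum of its two entries. Thus (7) gives $\Psi(\tau_0)\ge M$.

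By Lemma 4.2 and (3), each later round has increased $\tau\Delta_1(z^\circ)$ by at least 1. It has changed $\Delta_2(z^\circ)$ by $O(1/T)$. Hence
$$\Psi(\tau)\ge M+(\tau-\tau_0)/2.$$
By (2) and Lemma 4.1(b), the actual gain multiplied by $\tau^2$ is at least
$$\Psi(\tau)+\tau^2y_k-O(\tau\bar y)-O(1/\tau).$$
If $\bar y=0$, this is positive. If $\bar y>0$, then (9) gives $\Psi(\tau)\ge T/8$ and
$$\tau^2y_k-O(\tau\bar y)\ge\tau y_k(\tau-O(1))-O(1)\ge-O(1).$$
The gain is again positive for large $T$. This completes the induction, and the last assertion of the lemma follows from (8). ∎

**Theorem 5.4.** *Let $n\ge n_0$ and $0<c<1$. There are a constant $\omega$ and a computable map from inputs $x$ to histories $h_x$ of length at most $(x+2)^\omega$ such that, for fictitious play with initial weights of 1:*

*(a) If $U$ does not halt on $x$, no continuation of $h_x$ ever contains a circle.*

*(b) If $U$ halts on $x$ after $N$ steps, no continuation of $h_x$ contains a circle in its first $N$ rounds. There is a round from which on all continuations play one and the same circle.*

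*Proof.* The required lower bounds on $T$ are polynomial in $x$ and do not involve $t^*$. For a sufficiently large fixed integer $\omega$, they are met by whichever of $(x+2)^\omega$ and $(x+2)^\omega+1$ has the parity of $R$. With this $T$, the history $h_x$ is computable and has the stated length.

A network with an open sponsor is not a circle. So Lemma 5.2 gives (a) and, since $t^*\ge N$, the first part of (b). Lemma 5.3 gives the rest. ∎

Since halting is undecidable for $U$, we obtain the following.

**Corollary 5.5.** *For fixed $n\ge n_0$ and $0<c<1$, no algorithm distinguishes the histories all of whose continuations settle on a circle from the histories none of whose continuations contains a circle.*

For a history $h$, let $t(h)$ be the least $t$ such that every continuation contains a circle within $t$ rounds, with $t(h)=\infty$ if there is none. Let $\operatorname{Wait}(T)$ be the largest finite value of $t(h)$ over histories of length at most $T$. Let $\operatorname{BB}(k)$ be the largest integer of Kolmogorov complexity at most $k$. This version of the busy beaver function eventually exceeds every computable function.

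**Corollary 5.6.** *For fixed $n\ge n_0$ and $0<c<1$, there is $\alpha>0$ such that for all large $T$,*
$$\operatorname{Wait}(T)\ge\operatorname{BB}(\lfloor\alpha\log T\rfloor).$$
*In particular, $\operatorname{Wait}$ eventually exceeds every computable function. If $c$ is rational, there is also $\alpha'$ such that for all large $T$,*
$$\operatorname{Wait}(T)\le\operatorname{BB}(\lceil\alpha'\log T\rceil).$$

*Proof.* The number $\operatorname{BB}(k)$ is the stored output of $U$ on some input $x<2^{k+1}$. By Theorem 5.4, $h_x$ has length at most $2^{\omega(k+2)}$, and $\operatorname{BB}(k)\le t(h_x)<\infty$. This gives the lower bound.

The value $t(h)$ depends only on how often each strategy occurs in $h$, and these counts take $O(\log T)$ bits to describe. For rational $c$, a finite $t(h)$ can be computed from them by listing all possible first $t$ rounds for $t=1,2,\dots$. Its Kolmogorov complexity is therefore $O(\log T)$. ∎

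## 6. Discussion

The players in our construction converge in either case. If the machine halts, they settle on the circle. If it does not, their beliefs converge to $z^*$, which is a Nash equilibrium by Lemma 4.1, and everyone receives all the information in every round. What cannot be decided is whether they will ever transfer it efficiently.

The contrast with best response with inertia is sharp. That process is a finite Markov chain which is absorbed in a circle, so for fixed parameters its expected waiting time is bounded regardless of the past. Fictitious players keep all their evidence, and the probability they give to an old error tends to zero. But between otherwise equally good visits, the old errors continue to decide. Finitely many mistakes can then govern the community's choices forever.

The result has several restrictions. The threshold $n_0$ comes from a universal machine, and we have not tried to make it small. The histories are specially chosen and are not required to arise from best responses. Thus we do not settle the conjecture of Huttegger and Skyrms, which concerns the empty history, and we make no claim about typical histories. We show that their analysis cannot be extended to a computable criterion, or a computable time bound, covering all histories.

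The proof also needs exact best responses and independent beliefs. The $\varepsilon$-best response rule of [8, Theorem 5.8] eventually ignores the payoff differences we use. Players who count whole profiles, instead of each opponent's strategies separately, never combine an old error by one player with the recent conduct of another. Whether circle formation is decidable for these two variants is left open here, as is the least number of players for which it is undecidable.
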